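\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\m}{\mathcal}
\newcommand{\vc}{\mathbf}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{How Tight is the Common-Message Bound for the Zero-Error Binary Adder Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 3pt
\maketitle

\begin{abstract}
Ordentlich and Shayevitz bounded the zero-error capacity region of the binary adder channel by passing to a problem with a common message, and replacing the zero-error region of that problem by its Shannon region. We study how far this last step can be improved. When the first user has private rate one, the Shannon region allows a common rate $r_0$ and a second private rate $r_2$ whenever $r_0+r_2\leq\frac12$. We show that with zero error, the best bound of the form $r_0+\theta r_2\leq\frac12$ in this case has $\frac76<\theta<1.309$. Earlier results gave $1\leq\theta<1.951$. The upper estimate comes from a construction showing that a packing bound gives the exact value of $\theta$, in multi-letter form. We also construct zero-error codes with the full cooperation sum-rate $\log 3$ and a common rate of $0.615$, below the $\frac23$ required by time division. From this common rate on, the Shannon bound on the maximal sum-rate cannot be improved at all.
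\end{abstract}

\section{Introduction}
In the binary adder channel, two users send bits $X_1$ and $X_2$, and the receiver observes their real sum. Two codebooks $\A,\B\subseteq\{0,1\}^n$ form a \emph{zero-error pair} if the sums $\vc{a}+\vc{b}$, for $\vc{a}\in\A$ and $\vc{b}\in\B$, are all distinct. If the users also share a common message, they need one such pair for each of its values. Following~\cite{OS15}, a \emph{zero-error system} is a collection $\{(\A_w,\B_w)\}_{w=1}^{M_0}$ of zero-error pairs with $|\A_w|=M_1$ and $|\B_w|=M_2$, whose sumsets $\A_w+\B_w$ are disjoint. We call $(r_0,r_1,r_2)$ \emph{admissible} if $\frac1n\log M_i\to r_i$, $i=0,1,2$, along some sequence of zero-error systems with $n\to\infty$. Here $\log$ is in base $2$.

Admissible triplets lie in the Shannon capacity region, which by Slepian and Wolf~\cite{SW73} is described by
\begin{align}
r_i&\leq H(X_i|U),\quad i=1,2,\nonumber\\
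r_1+r_2&\leq H(X_1+X_2|U),\nonumber\\
r_0+r_1+r_2&\leq H(X_1+X_2),\label{eq:sw}
\end{align}
for some $X_1,X_2$ that are independent given $U$. Ordentlich and Shayevitz~\cite{OS15,OS16} showed how to extract a system from any zero-error pair, and applied to it a consequence of~\eqref{eq:sw}, see~\cite[Lemma 3]{OS15}. For pairs of rates $(1,R_2)$ this gave $R_2<0.48$, improving on~\cite{UL98}. Other methods have since lowered this number to $0.4228$~\cite{AKKN18} and to about $0.418$~\cite{OPS20,YAC24}, while constructions attain $\frac14$~\cite{KLWY83} and $0.2563$~\cite{Wiman17}. Systems have recently returned to use in the work of Zhang~\cite{Zhang26} and Yu~\cite{Yu26}, who reduced the upper bound on the sum-rate of a pair from $\frac32$ to $1.4884$ and $1.4801$. The basic estimate on a system in these works is again derived from~\eqref{eq:sw}. It is therefore natural to ask how much is lost in~\eqref{eq:sw}. Bassalygo, Pinsker and Prelov~\cite{BPP82} proved that nothing is lost if one of the private rates is zero. We consider two extreme cases in which both can be positive.

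The first case is $r_1=1$, where the Shannon region reduces to $r_0+r_2\leq\frac12$. Let $\theta^*$ be the largest $\theta$ such that
\begin{align}\label{eq:thetadef}
r_0+\theta r_2\leq\tfrac12\quad\text{for all admissible }(r_0,1,r_2).
\end{align}
The admissible region is convex and contains $(\frac12,1,0)$~\cite{BPP82}, so $\theta^*$ is the number of common bits that must be given up per private bit when $r_2$ is small. By~\eqref{eq:sw} we have $\theta^*\geq1$, and the codes of~\cite{Wiman17} give $\theta^*<1.951$. We know of no better earlier estimates.

Let $\mu$ be the product measure on ternary vectors with $\mu(0)=\mu(2)=\frac14$ and $\mu(1)=\frac12$. Let $\m{P}$ be the set of all $(E,R)$ with $R>0$ such that, along some sequence of zero-error pairs $(\A,\B)$ of lengths $k\to\infty$,
\begin{align}
\tfrac1k\log|\A|\to1,\qquad \tfrac1k\log|\B|&\to R,\nonumber\\
-\tfrac1k\log\mu(\A+\B)&\to E.\label{eq:P}
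\end{align}
We can now state our main result.

\begin{theorem}\label{thm:main}
The best coefficient in~\eqref{eq:thetadef} is
\begin{align}\label{eq:formula}
\theta^*=\inf_{(E,R)\in\m{P}}\frac{\frac12-E}{R},
\end{align}
and it satisfies
\begin{align*}
\frac76<\theta^*\leq\frac{5\log3-4}{3}<1.309.
\end{align*}
\end{theorem}

The penalty $\theta^*-1$ for insisting on zero error is thus positive, and is determined to within a factor of $2$. The lower estimate is one member of a family of outer bounds. Put $\lambda\triangleq\frac49\ln2$, $\kappa\triangleq1+\frac43\lambda$, and
\begin{align}\label{eq:Theta}
\Theta(\beta)\triangleq\left(1+\kappa\beta^2/\lambda\right)^{1/(2\kappa)}.
\end{align}

\begin{theorem}\label{thm:outer}
If $(r_0,1,r_2)$ is admissible, then for all $\beta\geq0$
\begin{align*}
r_0+\Theta(\beta)\,r_2\leq\log\frac{e^\beta+2e^{-\beta}}{2}.
\end{align*}
\end{theorem}

Taking $e^\beta=2$ gives $r_0+1.51\,r_2\leq\log\frac32$. As a by-product, zero-error pairs of rates $(1,R_2)$ must have $R_2<0.388$.

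The second case is that of full cooperation, where $r_0+r_1+r_2=\log3$. In the Shannon region this becomes possible at $r_0\approx0.4303$~\cite[Lemma 4]{OS15}. With zero error, the example in~\cite{OS16} uses $r_0\approx0.918$, and the theorem of~\cite{BPP82} yields $r_0=\frac23$. No scheme in which the users take turns can do better than $\frac23$ (Remark~\ref{rem:td}), but other schemes can.

\begin{theorem}\label{thm:full}
For every $0.615\leq r_0\leq\log3$ there is an admissible triplet with $r_0+r_1+r_2=\log3$.
\end{theorem}

In this range, the sum-capacity formula of~\cite[Lemma 4]{OS15} therefore remains exact under the zero-error requirement.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:outer}}
We write $h(\cdot)$ for the binary entropy function, $d(\cdot,\cdot)$ for the Hamming distance, and $\vc{y}(S)$ for the restriction of a vector $\vc{y}$ to a set of coordinates $S$.

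\subsection{Motivation}
The sumsets in a zero-error system are disjoint, and hence
\begin{align}\label{eq:packing}
\sum_{w=1}^{M_0}\mu(\A_w+\B_w)\leq1.
\end{align}
The vector $\vc{a}+\vc{b}$ contains $d(\vc{a},\vc{b})$ ones, so for a zero-error pair
\begin{align}\label{eq:weight}
\mu(\A+\B)=4^{-n}\sum_{\vc{a}\in\A}\sum_{\vc{b}\in\B}2^{d(\vc{a},\vc{b})}.
\end{align}
Counting sums according to distance goes back to van Tilborg~\cite{Tilborg78}, and underlies the bounds of~\cite{UL98,AKKN18}. If $\A$ has rate one then most distances are close to $n/2$, and keeping only these terms recovers $r_0+r_2\leq\frac12$. Any improvement comes from the rare terms with a larger distance.

Two questions arise. The first is whether sumsets can be packed as densely as~\eqref{eq:packing} allows. We show in the next subsection that they can, to first order in $r_2$. The second is how much the rare terms must contribute. Suppose that $\A$ and $\B$ consist of all vectors of weights $n/2$ and $qn$, respectively. All distances are then at most $(\frac12+q)n$, so the gain in the exponent is at most $q$, which is negligible compared to the rate $h(q)$ as $q\to0$. Consequently, no estimate of the sum in~\eqref{eq:weight} that holds for all sets of given cardinalities can prove $\theta^*>1$. We will use the zero-error property a second time, to show that $\B$ is far from being such a Hamming sphere.

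\subsection{From Pairs to Systems}
The following construction places a given pair on a small set of coordinates, whose location is part of the common message.

\begin{lemma}\label{lem:embed}
Let $(\A,\B)$ be a zero-error pair of length $k$, let $\ell\geq2$ be an integer, and put $m=(\ell-1)k$. There is a zero-error system of length $\ell k$ with $M_2=|\B|$, $M_1\geq2^{m-3}|\A|$ and
\begin{align*}
M_0\geq\frac{2^{m/2}}{512\,(1+3/\ell)^k\,\mu(\A+\B)}.
\end{align*}
\end{lemma}

\begin{pf}
Set $\nu=\mu(\A+\B)$, and
\begin{align*}
K=\left\lceil\frac{1}{8\nu(1+3/\ell)^k}\right\rceil,\qquad K'=\left\lceil\frac{2^{m/2}}{8}\right\rceil.
\end{align*}
Divide the coordinates into $k$ consecutive groups of size $\ell$. Draw sets $S_1,\ldots,S_K$, each containing one uniformly chosen coordinate from every group. For each $u\leq K$ and $v\leq K'$, draw a uniform binary vector $\vc{x}_{u,v}$ on the $m$ coordinates outside $S_u$. All these choices are made independently.

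A binary vector $\vc{c}$ on the coordinates outside $S_u$ is called \emph{good} for $(u,v)$ if $\vc{z}=\vc{c}+\vc{x}_{u,v}$ has the following properties.
\begin{itemize}
\item[(a)] No $\vc{y}\in\{0,1,2\}^{\ell k}$ that extends $\vc{z}$ satisfies $\vc{y}(S_{u'})\in\A+\B$ for some $u'\neq u$.
\item[(b)] There is no $v'\neq v$ for which $\vc{z}-\vc{x}_{u,v'}$ is binary.
\end{itemize}
Fix $(u,v)$ and draw $\vc{c}$ uniformly. Given the sets, $\vc{z}$ has the distribution $\mu$. Let $u'\neq u$ and $t=|S_u\cap S_{u'}|$. If $u'$ violates (a), then $\vc{z}(S_{u'}\setminus S_u)$ can be completed to a member of $\A+\B$ by filling in $t$ prescribed positions. A completion has at least $4^{-t}$ times the measure of the vector it completes, so this event has conditional probability at most $4^t\nu$. As $t$ is binomial with parameters $k$ and $1/\ell$, we have $\Ex\,4^t=(1+3/\ell)^k$. By the union bound over the $K-1$ values of $u'$, property (a) fails with probability at most $\frac18$.

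With probability at least $\frac12$, the vector $\vc{z}$ has at most $m/2$ ones. Given such a $\vc{z}$, each $v'\neq v$ violates (b) with probability at most $2^{-m/2}$, so (b) fails with probability at most $\frac18$. Altogether, $\vc{c}$ is good with probability at least $\frac14$.

Fix a realization of the sets and the vectors $\vc{x}_{u,v}$ for which the fraction of good $\vc{c}$, averaged over $(u,v)$, is at least $\frac14$. At least $KK'/8$ of the indices $(u,v)$ then have at least $2^{m-3}$ good vectors. Retain these indices, and $\lceil2^{m-3}\rceil$ good vectors for each. Let $\A_{u,v}$ consist of the vectors that equal a member of $\A$ on $S_u$ and a retained good vector elsewhere. Let $\B_{u,v}$ consist of those that equal a member of $\B$ on $S_u$ and $\vc{x}_{u,v}$ elsewhere.

Suppose that $\vc{y}\in\A_{u,v}+\B_{u,v}$. By (a), $u$ is the only index with $\vc{y}(S_u)\in\A+\B$. By (b), the coordinates outside $S_u$ then determine $v$, and hence $\vc{c}$. Finally, $\vc{y}(S_u)$ determines the members of $\A$ and $\B$. The system is therefore zero-error.
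\end{pf}

We next give a pair whose sumset has a small measure. It has the rates $(1,\frac14)$ first attained in~\cite{KLWY83}, and uses information sets of a linear code in the manner of Tolhuizen~\cite{Tolhuizen00}. What matters for us is the value of $E$.

\begin{proposition}\label{prop:example}
The point $\left(\frac56-\frac5{12}\log3,\ \frac14\right)$ belongs to $\m{P}$.
\end{proposition}

\begin{pf}
A uniformly random square matrix over $\mathbb{F}_2$ is invertible with probability at least $\prod_{i\geq1}(1-2^{-i})>\frac14$. Hence there is a binary linear code of length $4j$ and dimension $3j$ for which at least $\frac14\binom{4j}{j}$ sets of $3j$ coordinates are \emph{information sets}, i.e., determine the codeword. Let $k=12j$, and regard vectors of length $k$ as sequences of $4j$ triples. Form $\B$ by replacing each bit of each codeword by $000$ or $111$, according to its value. Let $\A$ contain every binary vector whose non-constant triples occupy exactly an information set. Then $|\B|=2^{k/4}$ and
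\begin{align*}
|\A|\geq\tfrac14\tbinom{4j}{j}6^{3j}2^{j}=2^{k-o(k)}.
\end{align*}
A triple of $\vc{a}+\vc{b}$ is non-constant exactly when that of $\vc{a}$ is, and its smallest entry is then the corresponding bit of $\vc{b}$. The sum thus reveals the codeword on an information set, so $(\A,\B)$ is a zero-error pair.

For $b\in\{000,111\}$, the average of $2^{d(a,b)}$ is $3$ over the six non-constant triples $a$, and $\frac92$ over the two constant ones. By~\eqref{eq:weight},
\begin{align*}
\mu(\A+\B)=4^{-k}\,|\A|\,|\B|\,3^{k/4}\left(\tfrac92\right)^{k/12},
\end{align*}
which gives $E=\frac34-\frac14\log3-\frac1{12}\log\frac92=\frac56-\frac5{12}\log3$.
\end{pf}

\subsection{An Entropy--Variance Lemma}
For $0\leq\delta\leq\frac12$, call a zero-error pair $(\A,\B)$ of length $n$ \emph{$\delta$-dense} if $|\A|\geq2^{n(1-\delta^2)}$, and write $\gamma\triangleq h(\delta)+\delta$. Marton's transportation inequality~\cite{Marton96} states that a uniform vector $\vc{U}$ in $\{0,1\}^n$ and a uniform vector $\widetilde{\vc{U}}$ in $\A$ can be coupled so that $\Ex\,d(\vc{U},\widetilde{\vc{U}})\leq\sqrt{\frac n2\ln(2^n/|\A|)}$. For a $\delta$-dense pair, this implies
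\begin{align}\label{eq:marton}
\Ex\,d(\vc{U},\widetilde{\vc{U}})\leq\delta n.
\end{align}

The next lemma, which we prove in Section~\ref{sec:proof_var}, is the main ingredient of the outer bound.

\begin{lemma}\label{lem:var}
If $(\A,\B)$ is a $\delta$-dense zero-error pair, then every random vector $\vc{X}$ with values in $\B$ satisfies
\begin{align*}
H(\vc{X})\leq\frac{16}{9}\sum_{i=1}^n\Var(X_i)+\gamma n.
\end{align*}
\end{lemma}

\begin{remark}
Subadditivity of entropy would charge $h(q)$ for a coordinate of mean $q$, and the ratio of $h(q)$ to the variance $q(1-q)$ is unbounded. The lemma removes this logarithmic factor when the other codebook has rate one.
\end{remark}

Since Lemma~\ref{lem:var} holds for every distribution on $\B$, we may apply it to distributions that favor codewords far from a given vector. This leads to a lower bound on sums such as~\eqref{eq:weight}. Let $\sigma(\vc{a},\vc{b})\triangleq2d(\vc{a},\vc{b})-n$.

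\begin{lemma}\label{lem:gibbs}
If $(\A,\B)$ is a $\delta$-dense zero-error pair and $\beta\geq0$, then
\begin{align*}
\sum_{\vc{a}\in\A}\sum_{\vc{b}\in\B}e^{\beta\sigma(\vc{a},\vc{b})}\geq e^{-2\beta\delta n}\,|\A|\left(2^{-\gamma n}|\B|\right)^{\Theta(\beta)}.
\end{align*}
\end{lemma}

\begin{pf}
For $\vc{u}\in\{0,1\}^n$ and $\vc{b}\in\B$, let
\begin{align*}
Z(\vc{u})=\sum_{\vc{b}'\in\B}e^{\beta\sigma(\vc{u},\vc{b}')},\qquad P_{\vc{u}}(\vc{b})=\frac{e^{\beta\sigma(\vc{u},\vc{b})}}{Z(\vc{u})},
\end{align*}
and put $F(\beta)=\Ex\ln Z(\vc{U})$. Write $\sigma=\sum_i\sigma_i$, where $\sigma_i=(1-2u_i)(2b_i-1)$, and let $s_i=s_i(\vc{u})$ be the mean of $\sigma_i$ under $P_{\vc{u}}$. Then $F'(\beta)=\sum_i\Ex s_i(\vc{U})$. Under $P_{\vc{u}}$ the $i$th coordinate has variance $(1-s_i^2)/4$, and the entropy of $P_{\vc{u}}$ in nats is $\ln Z(\vc{u})-\beta\sum_is_i$. Applying Lemma~\ref{lem:var} to each $P_{\vc{u}}$ and averaging gives
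\begin{align}\label{eq:ode1}
F-\beta F'\leq\lambda\sum_{i=1}^n\Ex\left(1-s_i^2\right)+\gamma n\ln2.
\end{align}

We compare the right-hand side with $F'$ by the usual cavity computation of statistical physics. Let $\beta>0$ and $t=\tanh\beta$. Fix $i$ and all $u_j$ with $j\neq i$. Let $\rho$ be the mean of $2b_i-1$ under the distribution on $\B$ proportional to $\exp(\beta\sum_{j\neq i}\sigma_j)$, which does not depend on $u_i$. Since $e^{\beta\sigma_i}$ is proportional to $1+t\sigma_i$, the two values of $u_i$ give
\begin{align*}
s_i=\frac{t\pm\rho}{1\pm t\rho},\qquad 1-s_i^2=\frac{(1-t^2)(1-\rho^2)}{(1\pm t\rho)^2}.
\end{align*}
The averages of these two quantities over $u_i$ are, respectively,
\begin{align*}
t\cdot\frac{1-\rho^2}{1-t^2\rho^2},\qquad\frac{(1-t^2)(1+t^2\rho^2)}{1-t^2\rho^2}\cdot\frac{1-\rho^2}{1-t^2\rho^2}.
\end{align*}
The first factor of the second expression is at most $1+t^2$. Hence $\Ex s_i\geq0$, and
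\begin{align*}
\Ex\left(1-s_i^2\right)\leq\frac{1+t^2}{t}\,\Ex s_i\leq\left(\frac1\beta+\frac{4\beta}{3}\right)\Ex s_i,
\end{align*}
where we used $(1+t^2)/t=2\coth2\beta$ and $\coth x\leq\frac1x+\frac x3$. With $G=F-\gamma n\ln2$, inequality~\eqref{eq:ode1} now yields
\begin{align*}
G(\beta)\leq\left(\kappa\beta+\lambda/\beta\right)G'(\beta).
\end{align*}
The function $\Theta$ in~\eqref{eq:Theta} satisfies this relation with equality, so $G/\Theta$ is nondecreasing. As $\Theta(0)=1$, it follows that
\begin{align*}
F(\beta)\geq G(\beta)\geq\Theta(\beta)\ln\left(2^{-\gamma n}|\B|\right).
\end{align*}

It remains to pass from the cube to $\A$. Flipping one bit of $\vc{u}$ changes $\ln Z(\vc{u})$ by at most $2\beta$. By Jensen's inequality and~\eqref{eq:marton},
\begin{align*}
\ln\Ex Z(\widetilde{\vc{U}})\geq\Ex\ln Z(\widetilde{\vc{U}})\geq F(\beta)-2\beta\delta n.
\end{align*}
The sum in the lemma equals $|\A|\,\Ex Z(\widetilde{\vc{U}})$.
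\end{pf}

\subsection{Putting it Together}
We begin with Theorem~\ref{thm:outer}. Take a sequence of zero-error systems whose rates tend to $(r_0,1,r_2)$. Their pairs are $\delta$-dense with $\delta\to0$. Give the symbol $1$ the weight $e^\beta$, give $0$ and $2$ the weight $e^{-\beta}$, and multiply weights across coordinates. The vector $\vc{a}+\vc{b}$ then has weight $e^{\beta\sigma(\vc{a},\vc{b})}$. No ternary vector occurs twice as a sum in the system, so by Lemma~\ref{lem:gibbs}
\begin{align*}
e^{-2\beta\delta n}M_0M_1\left(2^{-\gamma n}M_2\right)^{\Theta(\beta)}\leq\left(e^\beta+2e^{-\beta}\right)^n.
\end{align*}
Taking logarithms, dividing by $n$ and passing to the limit proves Theorem~\ref{thm:outer}.

For $e^\beta=\sqrt2$, the right-hand side in Theorem~\ref{thm:outer} is $\frac12$. In this case $\kappa\beta^2/\lambda>0.55$ and $2\kappa<2.822$, and therefore
\begin{align*}
\theta^*\geq\Theta\left(\tfrac12\ln2\right)>1.55^{1/2.822}>1.167>\tfrac76.
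\end{align*}

Next, denote the infimum in~\eqref{eq:formula} by $\bar\theta$, and let $(r_0,1,r_2)$ be admissible with $r_2>0$. By~\eqref{eq:packing}, each system in the corresponding sequence contains a pair with $\mu(\A_w+\B_w)\leq1/M_0$. This measure is also at least $4^{-n}$. Passing to a subsequence, we obtain a point $(E,r_2)\in\m{P}$ with $E\geq r_0$, whence $r_0+\bar\theta r_2\leq\frac12$. For $r_2=0$ the same inequality follows from~\eqref{eq:sw}. Thus $\theta^*\geq\bar\theta$.

Conversely, let $(E,R)\in\m{P}$, fix a large $\ell$, and apply Lemma~\ref{lem:embed} to the pairs in~\eqref{eq:P}. After discarding surplus pairs from the resulting systems, we find that $(r_0,1,R/\ell)$ is admissible for
\begin{align*}
r_0=\frac12-\frac1\ell\left(\frac12-E+\log\left(1+\frac3\ell\right)\right).
\end{align*}
By~\eqref{eq:thetadef}, $\theta^*R\leq\frac12-E+\log(1+3/\ell)$. Letting $\ell\to\infty$ gives $\theta^*\leq\bar\theta$, which establishes~\eqref{eq:formula}. Substituting the point of Proposition~\ref{prop:example} yields $\theta^*\leq(5\log3-4)/3$, and Theorem~\ref{thm:main} is proved.

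\section{Proof of Lemma \ref{lem:var}}\label{sec:proof_var}
The sum of two codewords determines them no matter how they are correlated. We will couple a copy of $\vc{X}$ with a uniform vector so that their sum is cheap to describe. The coupling resamples $\vc{X}$ from a posterior distribution, a device borrowed from the proofs by Tao~\cite{Tao20} and Mossel et al.~\cite{MNSZ22} of the spread lemma of~\cite{ALWZ21}.

Let $q_i=\Pr(X_i=1)$. Complementing a coordinate in both codebooks preserves the hypothesis and the conclusion, so assume that $q_i\leq\frac12$ for all $i$. Let $\vc{U}$ be uniform in $\{0,1\}^n$ and independent of $\vc{X}$, and define $\vc{V}$ by
\begin{align*}
V_i=U_i(1-X_i).
\end{align*}
Given $(\vc{U},\vc{X})$, draw $\vc{X}'$ from the conditional distribution of $\vc{X}$ given $\vc{V}$. Then $(\vc{X}',\vc{V})$ is distributed as $(\vc{X},\vc{V})$. In particular $\vc{X}'\in\B$, and $X'_i=0$ whenever $V_i=1$. Put $\vc{Y}=\vc{U}+\vc{X}'$.

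We first claim that
\begin{align}\label{eq:decode}
H(\vc{U},\vc{X}'|\vc{Y})\leq\gamma n.
\end{align}
Generate $\widetilde{\vc{U}}\in\A$ from $\vc{U}$ using the coupling in~\eqref{eq:marton}, and let $\vc{D}=\widetilde{\vc{U}}-\vc{U}$. The vector $\vc{D}$ has entries in $\{0,\pm1\}$, of which at most $\delta n$ are nonzero on average. By subadditivity and concavity, $H(\vc{D})\leq n(h(\delta)+\delta)$. As the pair is zero-error, $\vc{Y}+\vc{D}=\widetilde{\vc{U}}+\vc{X}'$ determines $\vc{X}'$. Hence $(\vc{Y},\vc{D})$ determines $(\vc{U},\vc{X}')$, and~\eqref{eq:decode} follows.

We now evaluate $H(\vc{U},\vc{X}'|\vc{X})$ in two ways. By construction,
\begin{align*}
H(\vc{U},\vc{X}'|\vc{X})&=n+H(\vc{X}'|\vc{V})\\
&=n+H(\vc{X})-I(\vc{X};\vc{V}).
\end{align*}
By~\eqref{eq:decode}, the same quantity is at most $H(\vc{Y}|\vc{X})+\gamma n$. The channel from $\vc{X}$ to $\vc{V}$ is memoryless, so we conclude that
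\begin{align}\label{eq:single}
H(\vc{X})\leq\sum_{i=1}^n\psi_i+\gamma n,
\end{align}
where $\psi_i\triangleq I(X_i;V_i)+H(Y_i|X_i)-1$. In view of~\eqref{eq:single}, the following proposition completes the proof.

\begin{proposition}
For every $i$ we have $\psi_i\leq\frac{16}{9}q_i(1-q_i)$.
\end{proposition}

\begin{pf}
Write $q=q_i$. If $q=0$ then $\psi_i=0$, so let $q>0$. First,
\begin{align*}
I(X_i;V_i)=h\left(\tfrac{1-q}{2}\right)-(1-q).
\end{align*}
Since $X_i$ and $X_i'$ have the same distribution, we may define
\begin{align*}
p=\Pr(X_i=0,X'_i=1)=\Pr(X_i=1,X'_i=0).
\end{align*}
Given $X_i=0$ we have $V_i=U_i$, so $U_i$ and $X'_i$ cannot both equal $1$. In this case $Y_i$ is binary, with mean $\frac12+\frac{p}{1-q}$. Given $X_i=1$, the bit $U_i$ is uniform and independent of $\vc{V}$, and hence of $X_i'$. In this case $Y_i$ has the distribution $(\frac{p}{2q},\frac12,\frac{q-p}{2q})$. Therefore
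\begin{align*}
H(Y_i|X_i)=(1-q)\,h\left(\tfrac12+\tfrac{p}{1-q}\right)+q+\tfrac q2\,h\left(\tfrac pq\right).
\end{align*}
All the terms in the Taylor series of $1-h(\frac{1+x}{2})$ are nonnegative, and the first two give
\begin{align*}
h\left(\tfrac{1+x}{2}\right)\leq1-\frac{x^2}{2\ln2}-\frac{x^4}{12\ln2},\qquad|x|\leq1.
\end{align*}
We apply this to the three binary entropies above, keeping the quartic term only for the first, and obtain
\begin{align*}
\psi_i\leq\frac{3q}{2}-\frac{q^4}{12\ln2}-\frac{1}{2\ln2}\left(q^2+\frac{4p^2}{1-q}+\frac{(q-2p)^2}{2q}\right).
\end{align*}
By the Cauchy--Schwarz inequality and $q\leq\frac12$,
\begin{align*}
\frac{4p^2}{1-q}+\frac{(q-2p)^2}{2q}\geq\frac{q^2}{1+q}\geq\frac{2q^2}{3}.
\end{align*}
Since $\frac{5}{6\ln2}>1.2$ and $\frac{1}{12\ln2}>0.12$, this gives
\begin{align*}
\psi_i\leq q\left(1.5-1.2q-0.12q^3\right).
\end{align*}
Finally, $\frac{16}{9}(1-q)-(1.5-1.2q-0.12q^3)$ is decreasing on $[0,\frac12]$, and its value at $q=\frac12$ is $\frac89-0.885>0$.
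\end{pf}

\section{Proof of Theorem \ref{thm:full}}
Here we may not lose any sum-rate, so Lemma~\ref{lem:embed} does not suffice. Instead we start from the outputs, and assign a common message to each by a rule that is unaffected by the second user's private choices. The building block is Lindstr\"om's pair $\{00,01,10\}$, $\{00,11\}$~\cite{Lindstrom69}.

\subsection{A Test Channel}
Partition $\m{Y}=\{0,1,2\}^2$ into six \emph{classes}: the three \emph{dominoes}
\begin{align*}
\{00,11\},\quad\{01,12\},\quad\{10,21\},
\end{align*}
and the singletons $\{02\},\{20\},\{22\}$. Each domino has the form $a+\{00,11\}$, where $a\in\{0,1\}^2$ is called its \emph{base}. Let $Y$ be uniform on $\m{Y}$, and let $T$ be its class.

\begin{lemma}\label{lem:test}
There is a random variable $X\in\{0,1\}^2\cup\{*\}$, whose joint distribution with $Y$ is rational, such that:
\begin{itemize}
\item[(i)] if $X=*$ then $T$ is a domino, and otherwise $Y-X$ is binary;
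\item[(ii)] $\Pr(X=*|Y)$ depends only on $T$;
\item[(iii)] $I(X;Y)<1.23$.
\end{itemize}
\end{lemma}

\begin{pf}
Define a distribution $Q$ by $Q(*)=0.42$, $Q(00)=0.05$, $Q(01)=Q(10)=0.18$ and $Q(11)=0.17$. Let $Q_y$ be the total mass of those $x\in\{0,1\}^2$ for which $y-x$ is binary:
\begin{gather*}
Q_{00}=0.05,\quad Q_{11}=0.58,\quad Q_{22}=0.17,\\
Q_{01}=Q_{10}=0.23,\quad Q_{12}=Q_{21}=0.35,\\
Q_{02}=Q_{20}=0.18.
\end{gather*}
If $y$ lies in a domino $\{y,y'\}$, put $g=\sqrt{Q_yQ_{y'}}$, and given $Y=y$ let $X=*$ with probability $s=Q(*)/(Q(*)+g)$. For a singleton take $s=0$. Each $x$ with $y-x$ binary receives probability $(1-s)Q(x)/Q_y$. Properties (i) and (ii) hold, and
\begin{align*}
D(P_{X|Y=y}\|Q)=s\log\frac{s}{Q(*)}+(1-s)\log\frac{1-s}{Q_y}.
\end{align*}
For a singleton this equals $-\log Q_y$, and its average over a domino is $-\log(Q(*)+g)$. We have $g>0.17$ for the first domino and $g>0.283$ for the other two. Hence
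\begin{align*}
9\,I(X;Y)&\leq\sum_{y\in\m{Y}}D(P_{X|Y=y}\|Q)\\
&\leq-\log\left(0.59^2\cdot0.703^4\cdot0.18^2\cdot0.17\right)<11.07.
\end{align*}
As the last inequality is strict, we can perturb the nonzero probabilities to rational values while keeping (i)--(iii).
\end{pf}

\subsection{The Construction}
We use the type covering lemma~\cite{CK11} in the following form. Let $(\xi,\zeta)$ have a fixed rational distribution on a finite set, and let $N$ run over multiples of its common denominator. There is a map defined on the length-$N$ sequences of type $P_\xi$, taking at most $2^{N(I(\xi;\zeta)+o(1))}$ values, such that every sequence and its image have joint type $P_{\xi\zeta}$. Indeed, a random sequence of type $P_\zeta$ is a valid image of a given sequence with probability $2^{-N(I(\xi;\zeta)+o(1))}$, so a random list of this size suffices by the union bound.

Let $J$ be the indicator of $X=*$. Put $n=2N$ and $N_0=N\Pr(J=0)$, and regard vectors of length $n$ as sequences of $N$ blocks of length two. Apply the covering lemma to $(T,J)$ with length $N$ to get a map $f$. Apply it again to $(Y,X)$ conditioned on $J=0$, with length $N_0$, to get a map $f_0$.

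For $\vc{y}\in\m{Y}^N$, let $\vc{t}(\vc{y})$ be its sequence of classes. Let $\m{G}$ be the set of all $\vc{y}$ for which $\vc{t}(\vc{y})$ has type $P_T$ and $(\vc{y},f(\vc{t}(\vc{y})))$ has joint type $P_{YJ}$. Each sequence of type $P_T$ arises from $2^{N(H(Y|T,J)-o(1))}$ members of $\m{G}$. By (ii), $H(Y|T,J)=H(Y|T)$, and so
\begin{align}\label{eq:G}
|\m{G}|=2^{N(H(Y)-o(1))}=3^{n-o(n)}.
\end{align}

To each $\vc{y}\in\m{G}$ we assign the common message $w(\vc{y})=(\vc{j},\vc{x})$, where $\vc{j}=f(\vc{t}(\vc{y}))$, $S$ is the set of blocks on which $\vc{j}$ vanishes, and $\vc{x}=f_0(\vc{y}(S))$. By (ii) and the chain rule,
\begin{align*}
I(T;J)+\Pr(J=0)\,I(Y;X|J=0)=I(Y;X).
\end{align*}
By (iii), the number of messages is thus at most $2^{0.615n}$ for large $n$.

We also assign to $\vc{y}$ a vector $\vc{a}(\vc{y})$. It equals $\vc{y}(S)-\vc{x}$ on $S$, and on every other block it equals the base of the domino containing that block of $\vc{y}$. By (i), it is well defined and binary. For each message $w=(\vc{j},\vc{x})$, let
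\begin{align*}
\A_w=\{\vc{a}(\vc{y}):\vc{y}\in\m{G},\ w(\vc{y})=w\},
\end{align*}
and let $\B_w$ consist of the $2^{N-N_0}$ vectors that equal $\vc{x}$ on $S$ and $00$ or $11$ on every other block.

Consider a sum $\vc{z}=\vc{a}(\vc{y})+\vc{b}$ with $\vc{b}\in\B_{w(\vc{y})}$. It agrees with $\vc{y}$ on $S$, and lies in the same domino as $\vc{y}$ on every other block. Therefore $\vc{t}(\vc{z})=\vc{t}(\vc{y})$, and the receiver can compute $\vc{j}=f(\vc{t}(\vc{z}))$ and then $\vc{x}=f_0(\vc{z}(S))$. This gives both inputs on $S$. On any other block, the first input is the base of the domino, and the second is found by subtraction. The pairs $(\A_w,\B_w)$ are thus zero-error and have disjoint sumsets. These sumsets cover $\m{G}$, since $\vc{y}\in\vc{a}(\vc{y})+\B_{w(\vc{y})}$.

To equalize the cardinalities, shrink each $\A_w$ to a power of two, losing at most half of it. Among the $n+1$ possible sizes, keep the one that accounts for the most sums. The result is a zero-error system with $M_0\leq2^{0.615n}$ and $M_0M_1M_2\geq|\m{G}|/(2n+2)$. By~\eqref{eq:G}, along a subsequence its rates converge to an admissible triplet with $r_0\leq0.615$ and sum $\log3$. Larger values of $r_0$ are obtained by splitting the codebooks into equal parts, which moves rate from the private messages to the common one. This proves Theorem~\ref{thm:full}.

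\begin{remark}\label{rem:td}
Say that the users \emph{take turns} if for every $w$, each coordinate is constant on $\A_w$ or on $\B_w$. Let $\eta$ be the mean fraction of ones among all the sums of such a system. Given $w$, a sum is determined by the positions of its ones, so $r_1+r_2\leq h(\eta)$. In addition $r_0+r_1+r_2\leq h(\eta)+1-\eta$, which equals $\log3$ only at $\eta=\frac13$. Full cooperation then requires $r_0\geq\log3-h(\frac13)=\frac23$.
\end{remark}

\section{Discussion}
The Shannon bound on zero-error systems used in~\cite{OS15} behaves differently in the two cases we considered. At $r_1=1$ it overestimates the sum-rate by at least $r_2/6$, and by at most $(0.309+o(1))r_2$ as $r_2\to0$. For $r_0\geq0.615$ it gives the maximal sum-rate exactly. The two cases are distinguished by the optimal output distribution. In the first it is $\mu$, and the rare sums with many ones take up a large share of the available measure. In the second it is uniform, and no sum costs more than another.

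We have not determined the numerical value of $\theta^*$, nor the least common rate that permits full cooperation, which lies between $0.430$ and $0.615$. By~\eqref{eq:formula}, the first of these is now a question about a single zero-error pair. Any reduction of the constant $\frac{16}{9}$ in Lemma~\ref{lem:var} would raise our lower bound on $\theta^*$ and strengthen Theorem~\ref{thm:outer} for every $\beta>0$. The pairs in Proposition~\ref{prop:example} show that this constant cannot be taken below $1$.

\end{document}
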